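# Covering Distance between Parametric Weighted Kripke Structures: Zero Is Undecidable with One Parameter in the Simulated System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric weighted Kripke structure describes a family of systems. We ask how closely one such family is simulated by another. Their *covering distance* is the supremum, over instances of the first, of the infimum, over instances of the second, of the weighted branching simulation distance. For arbitrary structures, deciding whether it is at most a given positive rational is in $\Pi_2^p$, and is $\Pi_2^p$-complete for every fixed rational threshold strictly between 0 and 1. A finite covering distance is algebraic and can be approximated to any precision. Nevertheless, it is undecidable whether it is zero. This holds even if the simulated structure is acyclic and has a single parameter, while the simulating structure has a fixed number of parameters and a positive constant weight on every cycle. Along the way we show that it is undecidable whether an existential formula with addition, divisibility and one free variable holds for all natural numbers.

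## 1 Introduction

Quantitative models of embedded systems are often written before their costs and delays are known. Behavioral distances address this by measuring how much two models differ [19]. Parametric formalisms address it by leaving quantities open, as in parametric timed automata [1] and parametric temporal logics over Kripke structures [7, 13].

Foshammer, Larsen and Mariegaard [9] combine the two approaches. They start from a weighted version [8] of branching simulation [11], in which a transition is matched by a sequence of transitions of nearly the same total weight. They then compute, as an expression in the parameters, the distance from a *concrete* weighted Kripke structure to a parametric one. The parametric structure is assumed to be strongly cost non-Zeno, meaning that each cycle carries a positive constant weight.

A parametric structure stands for all configurations of a system, so it is natural to compare two of them. Can *every* configuration of an old design be simulated by *some* configuration of a new one, and with what error? We call the infimum of the sufficient errors the covering distance $D$. Distances of this Hausdorff type are known for weighted modal transition systems [3], where single transitions match single transitions. Matching by sequences adds something new. Consider
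$$
s\to_p 0 \qquad\text{and}\qquad t\to_q t,\quad t\to_0 0,
$$
where $s$ and $t$ have the same label and the inactive process $0$ has another. Then $t$ simulates $s$ exactly when $p$ is an integer multiple of $q$. If a relative error $\varepsilon>0$ is allowed, every $q$ with $0<q\le 2\varepsilon p$ will do, and only finitely many multiples matter.

We show that this difference separates decidability from undecidability. For a fixed rational $\varepsilon$, the problem "$D\le\varepsilon$" is

- in polynomial time if $\varepsilon\ge 1$;
- $\Pi_2^p$-complete if $0<\varepsilon<1$;
- undecidable, and $\Pi_1^0$-complete, if $\varepsilon=0$.

The upper bounds need no assumption on cycles. The lower bounds hold in the setting of [9] extended by *one* parameter in the simulated system. The simulating system has further parameters of its own.

The undecidability proof passes through arithmetic with addition and divisibility, which also arises from the loops of parametric one-counter automata [12]. Its existential theory is decidable [4, 14] and was recently shown to be NEXP-complete [2]. One quantifier alternation makes it undecidable [15], even in restricted fragments [5, 6, 17]. The proofs known to us use a block of universal variables, with one variable for each unknown of a Diophantine equation. Our main technical step contracts this block to a single variable, which to our knowledge is new. We use an existential formula for the integer square root that is sometimes wrong, and show by a sieve that it is right often enough.

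Section 2 recalls the model. Section 3 defines the covering distance and shows how to express constraints with it. Section 4 treats positive thresholds, Section 5 treats threshold zero, and Section 6 concludes.

## 2 Preliminaries

Numbers are written in binary, and $0\in\mathbb N$.

**Definition 1 (Parametric Weighted Kripke Structure [9]).** A PWKS over a finite parameter set $P$ consists of a finite set of states, a labelling of states by sets of atomic propositions, and finitely many transitions $x\to_w x'$ with $w\in P\cup\mathbb Q_{\ge0}$. A *valuation* $v:P\to\mathbb Q_{\ge 0}$ instantiates it to a weighted Kripke structure (WKS), in which the state $x$ is written $x[v]$. The PWKS is *strongly cost non-Zeno* if every cycle contains a transition of positive constant weight.

Put $I_\varepsilon(w)=[(1-\varepsilon)w,(1+\varepsilon)w]$. The weight of a transition sequence is the sum of its weights, and the empty sequence has weight 0.

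**Definition 2 (Weighted Branching $\varepsilon$-Simulation [8, 9]).** Let $R$ be a relation between states, let $(x,y)\in R$, and let $x\to_w x'$. A sequence $y=y_0\to y_1\to\dots\to y_m$ with $m\ge0$ is *admissible* if $(x',y_m)\in R$ and $(x,y_i)\in R$ for all $i<m$.

A relation $R$ between two WKSs is an *$\varepsilon$-simulation* if related states have equal labels and, for all $(x,y)\in R$ and $x\to_w x'$, some admissible sequence has weight in $I_\varepsilon(w)$. We write $s\le_\varepsilon t$ if some $\varepsilon$-simulation contains $(s,t)$, and put
$$d(s,t)=\inf\{\varepsilon\ge0 : s\le_\varepsilon t\}\in[0,\infty].$$

The relation $\le_\varepsilon$ grows with $\varepsilon$. By [9, Theorem 3], $d$ is the distance defined there as a least fixed point.

We need two standard facts about linear inequalities.

**Lemma 1.** *Consider a finite system of strict and non-strict linear inequalities with augmented matrix $(A\mid b)$.*

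1. *Its solvability over $\mathbb R$ depends only on which rows are strict and on the signs of the minors of $(A\mid b)$.*
2. *If it is solvable and has rational entries, it has a rational solution of size polynomial in the number of unknowns and the largest size of an entry. This bound does not depend on the number of rows.*

*Proof.* For (2) see [18, Chapter 10]. For (1), Motzkin's transposition theorem [18, Chapter 7] says that the system is unsolvable iff some $\lambda\ge0$ with $\lambda A=0$ has either $\lambda b<0$, or $\lambda b=0$ and a positive entry in a strict row. We may take $\lambda$ on an extreme ray of the cone $\{\lambda\ge0:\lambda A=0\}$. Its support is then a minimal dependent set of rows of $A$. Up to a common factor, the entries of $\lambda$ are signed minors of $A$, and $\lambda b$ is a signed minor of $(A\mid b)$. ∎

## 3 Covering Distance for Parametric WKSs

Fix two PWKSs $\mathcal K$ and $\mathcal K'$ with disjoint parameter sets $P$ and $P'$, and states $s$ of $\mathcal K$ and $t$ of $\mathcal K'$. The letters $v$ and $u$ range over valuations of $P$ and $P'$, respectively. When the valuations are understood, we identify a parameter with its value.

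**Definition 3 (Covering Distance).** The covering distance from $s$ to $t$ is
$$
D=D(s,t)=\sup_v\ \inf_u\ d(s[v],t[u]).
$$
A valuation $v$ is *$\varepsilon$-covered* if $s[v]\le_\varepsilon t[u]$ for some $u$. We write $\mathrm{Cov}(\varepsilon)$ if every $v$ is $\varepsilon$-covered.

Directly from the definitions,
$$
D<\varepsilon\ \Longrightarrow\ \mathrm{Cov}(\varepsilon)\ \Longrightarrow\ D\le\varepsilon. \tag{1}
$$
Under the assumption of [9], the second implication can be reversed.

**Lemma 2.** *Let $\mathcal K'$ be strongly cost non-Zeno and let $\varepsilon\in\mathbb Q_{\ge0}$. If $\inf_u d(s[v],t[u])\le\varepsilon$, then $v$ is $\varepsilon$-covered. Hence $D\le\varepsilon$ iff $\mathrm{Cov}(\varepsilon)$.*

*Proof.* A *scheme* is a label-preserving relation $R\ni(s,t)$ together with one admissible sequence for each $(x,y)\in R$ and each transition from $x$. For every $j\ge1$, some scheme and some $u_j$ witness $s[v]\le_{\varepsilon+1/j}t[u_j]$.

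Let $\mathcal K'$ have $n$ states. There is a $c>0$ such that every sequence of $m$ transitions has weight at least $c\lfloor m/n\rfloor$ under every valuation. The lengths of the sequences in these schemes are therefore bounded independently of $j$, so one scheme occurs for infinitely many $j$.

For this scheme, the requirements on $u\ge0$ at tolerance $\eta$ form a rational system $Au\le b(\eta)$, with $A$ constant and $b$ affine. The set of $b$ for which $Au\le b$ is solvable is a polyhedral cone, and hence closed. So $Au\le b(\varepsilon)$ is solvable, and it has a rational solution by Lemma 1. ∎

Our lower bounds are assembled from small simulation problems.

**Definition 4 (Test).** A *test* $T$ consists of a weight $w_T\in P\cup\mathbb Q_{\ge0}$ and a finite graph $G_T$ with weights in $P'\cup\mathbb Q_{\ge0}$. The graph has an entry vertex and a different exit vertex, and the exit has no outgoing edges.

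Form the system $x_T\to_{w_T}x_T'$. Give one label to $x'_T$ and the exit, and a second label to $x_T$ and all other vertices. The test *holds* for $v,u,\varepsilon$ if $x_T[v]\le_\varepsilon \mathrm{entry}[u]$. A *test formula* is a conjunction of disjunctions of conjunctions of tests.

**Lemma 3.** *From a test formula $\varphi$ one can construct in polynomial time $\mathcal K,\mathcal K',s,t$ such that, for all $v$ and $\varepsilon\ge0$, the valuation $v$ is $\varepsilon$-covered iff $\varphi$ holds for $v,u,\varepsilon$ with some $u$. The structure $\mathcal K$ is acyclic with parameter set $P$, and every cycle of $\mathcal K'$ lies in the graph of a test.*

*Proof.* Write $\varphi=\bigwedge_i\bigvee_j\bigwedge_{T\in C_{ij}}T$. Treat different occurrences of a test as different tests with different labels.

In $\mathcal K$ put $s\to_0s_i$ for each $i$, and $s_i\to_0x_T\to_{w_T}x'_T$ for each $T\in\bigcup_jC_{ij}$. In $\mathcal K'$ put $t\to_0t_{ij}$ for all $i,j$. For each $T\in\bigcup_{j'}C_{ij'}$, give $t_{ij}$ one transition of weight 0:

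- if $T\in C_{ij}$, it leads to the entry of $G_T$;
- otherwise it leads to a state $y_T$ with a single transition $y_T\to_{q_T}y'_T$, where $q_T$ is a fresh parameter and $y_T,y_T'$ are labelled like $x_T,x_T'$.

Give $s$ and $t$ a new common label. For each $i$, give $s_i$ and all $t_{ij}$ another new common label.

The labels force every transition from $s$ or $s_i$ to be matched by exactly one transition. Thus $s\le_\varepsilon t$ iff for every $i$ there is a $j$ with $s_i\le_\varepsilon t_{ij}$. The latter relation implies that all tests in $C_{ij}$ hold. The converse holds once each $q_T$ is given the value of $w_T$. ∎

Two simple tests will be used repeatedly. The test $\mathrm{One}(w;a)$ has weight $w$ and the graph $\mathrm{entry}\to_a\mathrm{exit}$. It holds iff $a\in I_\varepsilon(w)$.

The test $\mathrm{Two}(w;a,b)$ has weight $w$ and the graph $\mathrm{entry}\to_a\cdot\to_b\mathrm{exit}$. Its middle vertex must also simulate $x_T$, so it holds iff both $b$ and $a+b$ lie in $I_\varepsilon(w)$.

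**Example 1.** Apply Lemma 3 to
$$\mathrm{Two}(p;2,q)\ \vee\ \big(\mathrm{One}(p;q)\wedge\mathrm{Two}(1;q,1)\big).$$
For rational $0<\varepsilon<1$, a value of $p$ is $\varepsilon$-covered iff $\varepsilon p\ge1$ or $(1-\varepsilon)p\le\varepsilon$. All values are covered iff $1-\varepsilon\le\varepsilon^2$. Hence $D=(\sqrt5-1)/2$, although both structures are acyclic and all constants are integers.

To test longer sums, we must discharge the obligations on intermediate states without creating unintended matches. A *term* is a nonempty sum of parameters from $P'$ and non-negative constants, with repetitions allowed. A path *spells* a term if it has one edge for each summand, weighted by that summand.

For weights $c,f$ and terms $\alpha,\beta$, the test $\mathrm{Lin}(w,c,f;\alpha,\beta)$ has weight $w$ and the following graph:

- an edge of weight $c$ from the entry to a vertex $g$;
- a path spelling $\alpha$ from $g$ to the exit;
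- a separate cycle at $g$ spelling $\beta$;
- a *fallback* edge of weight $f$ to the exit from every vertex other than the entry and the exit.

If $\beta$ is omitted, there is no cycle and we read $\beta$ as 0.

**Lemma 4.** *Suppose $f\in I_\varepsilon(w)$ and $c+f>(1+\varepsilon)w$. Then $\mathrm{Lin}(w,c,f;\alpha,\beta)$ holds iff $c+\alpha+m\beta\in I_\varepsilon(w)$ for some $m\in\mathbb N$.*

*Proof.* Every vertex other than the entry and the exit simulates $x_T$ through its fallback edge. So the test holds iff some sequence from the entry to the exit has weight in $I_\varepsilon(w)$. A sequence using a fallback edge has weight at least $c+f$, which is too large. The remaining sequences have exactly the weights $c+\alpha+m\beta$. ∎

## 4 Covering with a Positive Tolerance

In this section $\mathcal K$ and $\mathcal K'$ are arbitrary, and $k=|P|$. The bound in [9] on the length of matching sequences depends on the largest weight in $\mathcal K$ and the smallest cycle weight in $\mathcal K'$. Neither is bounded here, so we use a bound that depends on the tolerance instead.

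Fix a rational $\delta\in(0,1]$. In the next two lemmas, "polynomial" refers to the sizes of $\mathcal K$, $\mathcal K'$ and $\delta$.

**Lemma 5.** *There is a set of certificates of polynomial size, recognizable in polynomial time, and for each certificate $\kappa$ a system $\Sigma_\kappa$, computable in polynomial time, with the following properties.*

1. *Each inequality of $\Sigma_\kappa$ compares a rational linear function of $u$ with a rational affine function of $(v,\varepsilon v,\varepsilon)$.*
2. *For all $\varepsilon\ge\delta$ and all $v,u$, we have $s[v]\le_\varepsilon t[u]$ iff some $\Sigma_\kappa$ is satisfied.*

*Proof.* Let $\mathcal K'$ have $n$ states and put $M=n(\lceil1/\delta\rceil+2)$. A certificate consists of a label-preserving relation $R\ni(s,t)$ and, for each $(x,y)\in R$ and $x\to_wx'$, one of the following.

- An admissible sequence $\pi$ of length at most $M$. It contributes the condition $\mathrm{weight}(\pi)\in I_\varepsilon(w)$.
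- An admissible sequence $\pi=y_0\to\dots\to y_m$ with $m\le M$, and a simple cycle $\gamma$ through some $y_i$ with $i<m$, such that all states of $\gamma$ are related to $x$. They contribute $\mathrm{weight}(\pi)\le(1+\varepsilon)w$ and $0<\mathrm{weight}(\gamma)\le2\varepsilon w$.

A nonempty $\pi$ is recorded by its last transition and the multiplicities, in binary, of the preceding ones. Euler's degree and connectivity criterion checks in polynomial time that these data come from a sequence.

If $\Sigma_\kappa$ is satisfied, then $R$ is an $\varepsilon$-simulation. Indeed, in the second case, inserting copies of $\gamma$ raises the weight in positive steps no longer than the interval $I_\varepsilon(w)$, so the interval is hit.

Conversely, let $R$ be an $\varepsilon$-simulation. For given $(x,y)\in R$ and $x\to_wx'$, take a matching sequence $y_0\to\dots\to y_m$ with $m$ minimal. If $m\le M$, we are in the first case.

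Otherwise $y_0\to\dots\to y_{m-1}$ contains at least $1/\delta$ non-overlapping blocks of $n$ transitions. Each block contains a simple cycle as a contiguous part, and by minimality each such cycle has positive weight. If all of them had weight above $2\varepsilon w$, the total weight would exceed
$$2\varepsilon w/\delta\ \ge\ (1+\varepsilon)w .$$
So one of them, $\gamma$, based at $y_i$ say, has weight in $(0,2\varepsilon w]$. Delete cycles from $y_0\to\dots\to y_i$ and from $y_i\to\dots\to y_{m-1}$ until both are simple paths. This leaves an admissible sequence through $y_i$ of length below $2n$ and weight at most $(1+\varepsilon)w$, as in the second case. ∎

**Lemma 6.**

1. *For rational $\varepsilon\ge\delta$, if $\mathrm{Cov}(\varepsilon)$ fails, then some valuation that is not $\varepsilon$-covered has size polynomial in the sizes of $\mathcal K,\mathcal K',\delta,\varepsilon$.*
2. *If $\delta<D<\infty$, then $D$ is a root of a nonzero integer polynomial of degree at most $k+1$ whose coefficients have polynomial size.*

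*Proof.* Add $u\ge0$ to each $\Sigma_\kappa$ and regard it as a system in $u$. Only the last column of its augmented matrix depends on $v$ and $\varepsilon$. Each minor is therefore an affine function of $(v,\varepsilon v,\varepsilon)$ with coefficients of polynomial size. Let $\mathcal H$ be the finite set of all these minors, for all $\kappa$, together with the coordinates of $v$.

Let $\varepsilon\ge\delta$ be rational and let $v\in\mathbb Q^k$. By Lemmas 1 and 5, the sign vector $(\operatorname{sgn}h(v,\varepsilon))_{h\in\mathcal H}$ determines whether $v$ is a valuation that is not $\varepsilon$-covered. Call the sign vectors of such pairs $(v,\varepsilon)$ *bad*. Then $\mathrm{Cov}(\varepsilon)$ fails iff, for some bad $\sigma$, the system
$$
\Gamma_\sigma(\varepsilon):\qquad \operatorname{sgn}h(v,\varepsilon)=\sigma_h\quad(h\in\mathcal H)
$$
is solvable. This is a linear system in the $k$ unknowns $v$, and its entries are affine in $\varepsilon$ with coefficients of polynomial size. Lemma 1(2) gives the first claim.

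The minors of the augmented matrix of $\Gamma_\sigma(\varepsilon)$ are polynomials in $\varepsilon$ of degree at most $k+1$, with rational coefficients of polynomial size. Suppose $D$ is a root of none of the nonzero ones. Then all their signs are constant near $D$. By Lemma 1, $\mathrm{Cov}(\varepsilon)$ has the same truth value for all rational $\varepsilon$ near $D$, contradicting (1). Clearing denominators gives the second claim. ∎

**Theorem 1 (Positive Thresholds).** *For arbitrary PWKSs the following hold.*

1. *Given a rational $\varepsilon>0$, deciding $D\le\varepsilon$ is in $\Pi_2^p$. For $\varepsilon\ge1$ it is in polynomial time.*
2. *If $D$ is finite, it is algebraic of degree at most $k+1$.*
3. *It is decidable whether $D$ is finite. A finite $D$ can be approximated to any given precision, and it can be computed exactly under the promise $D>0$.*

*Proof.* (1) For rational $\varepsilon>0$, take $\delta=\min(\varepsilon,1)$. Whether a given $v$ is $\varepsilon$-covered is in NP: guess a certificate and a small solution $u$. By Lemma 6(1), $\mathrm{Cov}(\varepsilon)$ is in $\Pi_2^p$.

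If $\varepsilon<D<\infty$, then by Lemma 6(2) the number $D-\varepsilon$ is a nonzero root of a nonzero integer polynomial with coefficients of polynomial size. Cauchy's root bound gives $D-\varepsilon>\eta$ for some $\eta=2^{-\mathrm{poly}}$ computable from the input size. By (1), $D\le\varepsilon$ is equivalent to $\mathrm{Cov}(\varepsilon+\eta)$, which is in $\Pi_2^p$.

For $\varepsilon\ge1$, the lower end of $I_\varepsilon(w)$ imposes no condition. So $\le_\varepsilon$ is preserved when weights in $\mathcal K$ increase or weights in $\mathcal K'$ decrease. Hence $\mathrm{Cov}(\varepsilon)$ is equivalent to $s[0]\le_\varepsilon t[0]$, where $0$ denotes the zero valuation. A label-preserving relation is now an $\varepsilon$-simulation iff, for each transition to be matched, a lightest admissible sequence exists and has weight at most $(1+\varepsilon)w$. This is a closed condition on $\varepsilon\ge 1$, and there are finitely many relations, so $D\le\varepsilon$ iff $s[0]\le_\varepsilon t[0]$. The usual refinement of the label-preserving relation, with a shortest-path computation for each check, decides this in polynomial time.

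(2) The case $D=0$ is trivial. Otherwise apply Lemma 6(2) with $\delta<D$.

(3) Lemma 6(2) with $\delta=1$ gives a computable upper bound on a finite $D$. So (1) decides finiteness and allows bisection. If $D>0$, search for $\delta=2^{-j}<D$. Lemma 6(2) then leaves a finite computable set of candidates, and bisection identifies $D$ among them. ∎

The upper bound is tight already for one parameter in $\mathcal K$. The reason is that the two ends of $I_\varepsilon(p)$ together determine $p$ exactly.

**Theorem 2 (Hardness).** *For every fixed rational $\varepsilon\in(0,1)$, deciding $D\le\varepsilon$ is $\Pi_2^p$-hard, even if both structures are acyclic and $\mathcal K$ has one parameter.*

*Proof.* We reduce from the truth of $\forall x_1\dots x_n\,\exists y_1\dots y_m\,\psi$ with $\psi$ in 3-CNF, which is $\Pi_2^p$-complete [20].

For a term $\alpha$ and a rational $c>0$, put $w_1=c/(2\varepsilon)$ and $w_2=c/(\varepsilon(1-\varepsilon))$. By Lemma 4, the tests
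$$
\mathrm{Lin}\big(w_1,(1-\varepsilon)w_1,(1+\varepsilon)w_1;\alpha\big),\qquad
\mathrm{Lin}\big(w_2,(1-\varepsilon)w_2-c,(1+\varepsilon)w_2;\alpha\big)
$$
express $\alpha\le c$ and $c\le\alpha\le c+2\varepsilon w_2$, respectively. We may therefore use equations $\alpha=c$ as conjunctions of acyclic tests.

Write $\varepsilon=a/b$ with positive integers $a,b$. Let $P=\{p\}$; all other unknowns below are parameters in $P'$. Take the conjunction of the following conditions.

1. $\mathrm{Two}(p;q,r_0)$, together with $(b-a)q+\sigma_0=2a$ and $2ar_0+\sigma_0=2a$.
2. $(z+1=1)\vee(z=1)$ for each $z$ among the $x_i$ and $y_j$.
3. $r_i+\sigma_i=1$, $\ 2r_{i-1}+\tau_i=2$ and $x_i+r_i+\tau_i=2$, for $1\le i\le n$.
4. The clauses of $\psi$, with $z$ read as $z=1$ and $\neg z$ as $z+1=1$.

The equations in item 1 say that $r_0\le1$ and $q+r_0=\frac{1+\varepsilon}{1-\varepsilon}r_0$. Given this, the test $\mathrm{Two}$ holds iff $r_0=(1-\varepsilon)p$. Item 3 says that $r_i\le 1$ and $2r_{i-1}=x_i+r_i$, so that
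$$r_0=\sum_i x_i2^{-i}+2^{-n}r_n .$$

Finally, add to every conjunct the alternative $\mathrm{Two}(p;\frac{2\varepsilon}{1-\varepsilon},r')$, with $r'$ fresh. It can be satisfied iff $(1-\varepsilon)p\ge1$. Apply Lemma 3 to the resulting test formula.

Suppose the quantified formula is true. Values with $(1-\varepsilon)p\ge1$ are covered by the alternative. For the other values, let the $x_i$ be the first $n$ binary digits of $(1-\varepsilon)p$, and choose the $y_j$ to satisfy $\psi$.

Suppose instead that it fails for an assignment $\xi$ to the $x_i$. Choose $p$ with $(1-\varepsilon)p=\sum_i\xi_i2^{-i}+2^{-n-1}$. The alternative fails, and items 1–3 force $x=\xi$, so item 4 fails. This value of $p$ is not covered.

Thus the quantified formula is true iff $\mathrm{Cov}(\varepsilon)$, which by Lemma 2 is equivalent to $D\le\varepsilon$. ∎

## 5 Covering with Tolerance Zero

We first prove a result about arithmetic and then translate it into tests. Until Theorem 4, all variables range over $\mathbb N$.

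A *positive formula* is built with $\wedge$, $\vee$ and $\exists$ from atoms $\alpha\le\beta$ and $\alpha\mid\beta$. Here $\alpha$ and $\beta$ are sums of variables and natural constants, and every divisor $\alpha$ contains a positive constant. An equation abbreviates two inequalities.

Let $L(x)=\operatorname{lcm}(x+1,\dots,x+5)$. Multiplying the identity
$$
\sum_{j=1}^5\binom4{j-1}\frac{(-1)^{j-1}}{x+j}=\frac{24}{(x+1)\cdots(x+5)}
$$
by $L(x)$ gives an integer on the left and a positive number on the right. Hence $L(x)\ge(x+1)\cdots(x+5)/24$. In particular
$$
L(x)>x^2\qquad\text{and}\qquad L(x)\ge (x+1)^5/24. \tag{2}
$$
By telescoping, we also have for every $x_0\in\mathbb N$
$$
\sum_{x\ge x_0}\frac{2x+1}{L(x)}\le\sum_{x\ge x_0}\frac{48}{(x+2)(x+3)(x+4)(x+5)}=\frac{16}{(x_0+2)(x_0+3)(x_0+4)}. \tag{3}
$$

Define the positive formulas
$$
\mathrm{Sq}(x,z):=\bigwedge_{j=1}^5\ (x+j)\mid(z+jx),\qquad
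\mathrm{Root}(N,x):=\exists z\,\big(\mathrm{Sq}(x,z)\wedge z\le N\le z+2x\big).
$$
Since $z+jx=(z-x^2)+x(x+j)$, the formula $\mathrm{Sq}(x,z)$ says that $z\equiv x^2\pmod{L(x)}$. By (2), its least solution is $z=x^2$.

Obtaining squares from common multiples of consecutive integers is an idea of Robinson [21]. The unintended solutions of such congruences are usually excluded by a universal quantifier, or by an upper bound supplied by an additional predicate, as in [10]. We have neither at our disposal, and will instead avoid the numbers at which these solutions matter.

**Definition 5 (Rigid Number).** A number $N$ is *rigid* if $\mathrm{Root}(N,x)$ holds only for $x=\lfloor\sqrt N\rfloor$.

**Example 2.** $\mathrm{Root}(N,x)$ always holds for $x=\lfloor\sqrt N\rfloor$, with $z=x^2$. The number 60 is not rigid: since $L(0)=60$, we have $\mathrm{Root}(60,0)$ as well as $\mathrm{Root}(60,7)$.

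**Lemma 7.** *Let $B$ be 1 or a prime at least 17, and let $y\ge(16B)^5$. Every residue class modulo $B$ contains a rigid $N$ with $\lfloor\sqrt N\rfloor=y$.*

*Proof.* The members of the class in $[y^2,y^2+2y]$ form an arithmetic progression with $H\ge(y+1)/B$ terms.

Suppose a term $N$ is not rigid, with witnesses $x\ne y$ and $z$. Then $z\neq x^2$, since otherwise $x=\lfloor\sqrt N\rfloor$. So $L(x)\le z\le N<(y+1)^2$, and (2) gives
$$x+1\le X:=\big(24(y+1)^2\big)^{1/5}.$$
Moreover, $N$ is congruent modulo $L(x)$ to one of the $2x+1$ numbers $x^2,\dots,x^2+2x$.

A residue class modulo $L(x)$ contains at most $H\gcd(B,L(x))/L(x)+1$ terms of the progression. The gcd is at most $B$. It equals 1 unless $B$ is a prime dividing one of $x+1,\dots,x+5$, which requires $x\ge B-5$. Apply (3) with $x_0=0$ and, if $B$ is prime, with $x_0=B-5$. The number of non-rigid terms is at most
$$
\frac23H+\frac{16B}{(B-3)(B-2)(B-1)}H+\sum_{x+1\le X}(2x+1),
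$$
where the middle summand is absent for $B=1$. For $B\ge17$ that summand is below $H/12$. The last summand is at most
$$
X^2<4(y+1)^{4/5}\le\frac{y+1}{4B}\le\frac H4 .
$$
The total is less than $H$, so some term is rigid. ∎

We can now let one number stand for a tuple. The decoding is a relation rather than a function, but every tuple has a code at which it is unambiguous.

**Lemma 8.** *For every $n\ge 1$ one can construct a positive formula $\mathrm{Dec}(N,a_1,\dots,a_n)$ with the following properties.*

1. *For every $N$ there is a tuple $\bar a$ satisfying $\mathrm{Dec}(N,\bar a)$, with all $a_i$ and all witnesses at most $N$.*
2. *For every $\bar a\in\mathbb N^n$ there is an $N$ such that $\bar a$ is the only tuple satisfying $\mathrm{Dec}(N,\cdot)$.*

*Proof.* Put $\ell=n+3$ and $N_0=N$. Let $\mathrm{Dec}$ assert the existence of $N_1,\dots,N_\ell$ and $m_1,\dots,m_n$ such that
$$
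\bigwedge_{i=1}^{\ell}\mathrm{Root}(N_{i-1},N_i)\ \wedge\ \bigwedge_{i=1}^n\Big(N_{i-1}=m_i+a_i\ \wedge\ (N_\ell+1)\mid m_i\ \wedge\ a_i\le N_\ell\Big).
$$
The second conjunction says that $a_i$ is the remainder of $N_{i-1}$ modulo $N_\ell+1$. Taking $N_i=\lfloor\sqrt{N_{i-1}}\rfloor$ proves (1).

For (2), choose a prime $B$ larger than $2^{20}$ and than every $a_i$, and put $N_\ell=B-1$. We choose the other numbers backwards, each rigid and with $\lfloor\sqrt{N_{i-1}}\rfloor=N_i$.

Three applications of Lemma 7 with modulus 1 give $N_{n+2}$, $N_{n+1}$ and $N_n$. Then
$$N_n\ge(B-1)^8\ge2^{25}(B-1)^5\ge(16B)^5 .$$
For $i=n,\dots,1$, Lemma 7 with modulus $B$ now gives a rigid $N_{i-1}\equiv a_i\pmod B$.

Let $N=N_0$. Since $N_0,\dots,N_{\ell-1}$ are rigid, the chain just constructed is the only one that satisfies the first conjunction. Its remainders are the $a_i$. ∎

For any property $\psi$, Lemma 8 yields
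$$
\forall\bar a\ \psi(\bar a)\quad\Longleftrightarrow\quad\forall N\,\exists\bar a\,\big(\mathrm{Dec}(N,\bar a)\wedge\psi(\bar a)\big). \tag{4}
$$

**Theorem 3 (One Universal Quantifier).** *For every recursively enumerable $W\subseteq\mathbb N$ there is a positive formula $\Phi(e,N)$ such that*
$$e\notin W\iff\forall N\ \Phi(e,N).$$
*If $e\notin W$, all witnesses for $\Phi(e,N)$ can be chosen at most $N+4$. In particular, it is undecidable whether an existential formula over $(\mathbb N;0,1,+,\le,\mid)$ with one free variable defines all of $\mathbb N$.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [16], there is an integer polynomial $F$ such that $e\in W$ iff $F(e,\cdot)$ has a zero in the natural numbers. Move the negative terms to the other side, name the intermediate results, and use $2xy+x^2+y^2=(x+y)^2$. This gives a fixed system of equations of the forms
$$a_i=e,\qquad a_i=1,\qquad a_i+a_j=a_l,\qquad a_j=a_i^2,$$
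which is solvable in $\mathbb N^n$ iff $e\in W$.

As in the known proofs for one alternation [5, 6, 17], the failure of each equation is expressed by a positive formula. For a linear equation $\alpha=\beta$, use $\alpha+1\le\beta\vee\beta+1\le\alpha$. Since $x^2$ is the least solution of $\mathrm{Sq}(x,\cdot)$, the condition $z\ne x^2$ is equivalent to
$$
\exists z'\big(z'+1\le z\wedge\mathrm{Sq}(x,z')\big)\ \vee\ \bigvee_{j=1}^5\exists r\,\big(1\le r\ \wedge\ r+1\le x+j\ \wedge\ (x+j)\mid(z+jx+r)\big).
$$
The second part says that $\mathrm{Sq}(x,z)$ fails.

Let $\mathrm{Fail}(e,\bar a)$ be the disjunction of these formulas over all equations, and put
$$\Phi(e,N):=\exists\bar a\,\big(\mathrm{Dec}(N,\bar a)\wedge\mathrm{Fail}(e,\bar a)\big).$$
The equivalence follows from (4). The bound follows from Lemma 8(1), because $z'<z$ and $r\le x+4$. Variables of unused disjuncts can be set to 0. ∎

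The linear bound on the witnesses matters for the translation. Every value is checked by fitting it into a sequence that matches the single weight $p$.

**Theorem 4 (Undecidability).** *Deciding $D(s,t)=0$ is $\Pi_1^0$-complete. It is $\Pi^0_1$-hard even when all of the following hold:*

- *$\mathcal K$ is acyclic and has one parameter;*
- *$\mathcal K'$ is strongly cost non-Zeno;*
- *both structures are fixed except for their constant weights, which are natural numbers.*

*The same hardness holds for deciding $\mathrm{Cov}(0)$. Both hardness results persist if all parameters range over $\mathbb N$.*

*Proof.* We have $D=0$ iff $D\le1/j$ for all $j\ge1$, so membership in $\Pi_1^0$ follows from Theorem 1.

For hardness, let $W$ be the halting set and take $\Phi$ from Theorem 3. Write it as $\exists\bar y\bigvee_j\theta_j$, where each $\theta_j$ is a conjunction of atoms. Add to each $\theta_j$ the atoms $1\mid N$ and $1\mid y$ for all $y$ in $\bar y$, and regard $e$ as a constant.

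Choose an integer $C\ge2$, independent of $e$, and a natural number $c$, computable from $e$, with the following property: whenever all variables in $\bar y$ are at most $N+4$, both sides of every atom are at most $CN+c$.

Let $P=\{p\}$. The set $P'$ contains $p'$, $N$, the variables $\bar y$, and slack parameters $\sigma,\tau$, which are fresh for each constraint below. All tests are read with $\varepsilon=0$.

The test $\mathrm{One}(p;p')$ says that $p'=p$. In its presence, Lemma 4 shows that
$$
\langle\alpha;\beta\rangle:=\mathrm{Lin}(p,1,p';\alpha,\beta)\quad\text{holds iff}\quad p=1+\alpha+m\beta\ \text{ for some }m\in\mathbb N .
$$
Likewise $\langle\alpha\rangle:=\mathrm{Lin}(p,1,p';\alpha)$ holds iff $p=1+\alpha$. Translate atoms by
$$
\alpha\le\beta\ \mapsto\ \langle\alpha+\sigma+\tau\rangle\wedge\langle\beta+\sigma\rangle,\qquad
\alpha\mid\beta\ \mapsto\ \langle\sigma;\alpha\rangle\wedge\langle\beta+\sigma\rangle .
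$$
If the translation holds, then $\beta=\alpha+\tau$ in the first case, and $\beta=m\alpha$ with $m\in\mathbb N$ in the second. In particular, the added atoms force $N$ and $\bar y$ to be natural numbers. Conversely, if an atom is true and $1+\beta\le p$, its slack parameters can be chosen so that the translation holds.

Let $\widehat\theta_j$ be the translation of $\theta_j$, and define
$$
\begin{aligned}
\mathrm{Small}&:=\mathrm{Lin}(c+2,1,c+2;\ p'+\sigma),\\
\mathrm{Link}&:=\langle CN+c+\sigma\rangle\wedge\mathrm{Lin}(C+1,1,C+1;\ \sigma+\tau).
\end{aligned}
$$
Given $p'=p$, the slack parameters can be chosen to satisfy $\mathrm{Small}$ iff $p\le c+1$. They can be chosen to satisfy $\mathrm{Link}$ iff
$$0\le p-1-c-CN\le C .$$
Apply Lemma 3 to the test formula
$$
\mathrm{One}(p;p')\ \wedge\ \Big(\mathrm{Small}\ \vee\ \bigvee_j\big(\mathrm{Link}\wedge\widehat\theta_j\big)\Big).
$$
Every simple cycle of $\mathcal K'$ spells a divisor, and so contains a positive constant. Each constant labels a single edge and $C$ is fixed, so only constant weights depend on $e$.

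Suppose $e\notin W$. Values $p\le c+1$ are 0-covered through $\mathrm{Small}$. For larger $p$, put $N=\lfloor(p-1-c)/C\rfloor$, so that $\mathrm{Link}$ can be satisfied. Theorem 3 gives values $\bar y$, all at most $N+4$, that satisfy some $\theta_j$. Both sides of each atom are at most $CN+c\le p-1$, so $\widehat\theta_j$ can be satisfied too. Hence $\mathrm{Cov}(0)$ holds and $D=0$.

Suppose $e\in W$. Choose $N^*$ such that $\Phi(e,N^*)$ is false, and put $p=CN^*+c+2$. Then $\mathrm{Small}$ fails. If $\mathrm{Link}\wedge\widehat\theta_j$ held, then $N$ would be an integer with $0\le1+C(N^*-N)\le C$. As $C\ge2$, this forces $N=N^*$, and the values of $\bar y$ would witness $\Phi(e,N^*)$. So this value of $p$ is not 0-covered. By Lemma 2, its infimum distance is positive, and $D>0$.

Finally, the uncovered value in the second case is a natural number. In the first case, all values chosen for a natural $p$ are natural, including those chosen in Lemma 3. The reduction is therefore also correct for parameters ranging over $\mathbb N$. ∎

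By Theorem 1, a finite distance on these instances is rational or a quadratic irrational, and it can be approximated as closely as we wish. What is missing is a point at which one may stop. In particular there is no computable cut-off for the parameter, in contrast to the synthesis problem of [13], where finitely many values suffice.

**Corollary 1.** *For one parameter $p$ in $\mathcal K$ and strongly cost non-Zeno $\mathcal K'$, no positive integer $g$ computable from the input has either of these properties on all inputs:*

1. *if $D>0$, then $D>1/g$;*
2. *if every value $p\le g$ is 0-covered, then every value is 0-covered.*

*Proof.* The first property and Theorem 1 would decide $D=0$.

For the second, restrict to $p\le g$. As in the proof of Lemma 2, matching sequences then have computably bounded length, so only finitely many schemes matter. The statement that every $p\le g$ is 0-covered is thus a sentence of linear arithmetic over $\mathbb Q$, and is decidable. The second property would then decide $\mathrm{Cov}(0)$. Both conclusions contradict Theorem 4. ∎

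The same enumeration of schemes, together with Lemma 2, decides $D=0$ when $\mathcal K'$ is acyclic, and also when $\mathcal K'$ is strongly cost non-Zeno and $\mathcal K$ has no parameter. So neither the cycles nor the single parameter can be removed from Theorem 4.

## 6 Conclusion and Future Work

We have extended the weighted branching simulation distance to a distance between two parametric families and classified its threshold problem. Thresholds of at least 1 are decidable in polynomial time, thresholds strictly between 0 and 1 give a $\Pi_2^p$-complete problem, and threshold 0 is undecidable. One parameter in the simulated system suffices for both lower bounds. In particular, the distance can be approximated to any precision but cannot be computed exactly in general.

Our reduction uses a fixed but large number of parameters in the simulating system, and we do not know the least number that gives undecidability. The contraction (4) does not depend on Kripke structures. It may therefore reduce the number of universally quantified parameters in undecidability proofs for other models whose loops express divisibility.
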